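# A Convergent Plenoptic Observer for Star-Shaped Scenes with Continuous, Nowhere Constant Texture

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the gradient observer of O'Brien, Trumpf, Ila and Mahony, which reconstructs a Lambertian scene from a moving light-field camera. Their convergence theorem asks for a convex scene on which colour differences increase with distance. We insert a running maximum into their photometric error and weaken both requirements. Let the camera stay in a ball, let the scene be bounded and star-shaped with respect to a fixed neighbourhood of the lens path, and let the colouring be continuous with no patch of constant colour. Then every estimate that starts outside the closed ball and is viewed for an infinite total time converges to a point of the scene. Constant patches cannot be allowed. Under quantitative texture bounds, convergence is exponential in viewing time or takes finite viewing time, and a finite-difference variant has error $O(\delta)$ under small colour noise of size $\delta$. For the unmodified error we give a counterexample to the published theorem. We also prove exponential convergence for that error when the scene is $C^1$, the colouring is an immersion and the aperture is small.

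## I. Introduction

Recovering the shape of a scene from images is a central task of computer vision. A plenoptic camera is well suited to it, because one exposure records the colour of rays through every point of a lens. Depth can be read from the derivatives of such data where they exist and do not vanish [2]. Baker, Sim and Kanade [3] showed that the complete light-field of a Lambertian scene determines its shape unless some extended region has constant colour. Space carving [4] finds the largest shape consistent with a set of images. These results do not say whether local descent on a photometric error reaches the scene.

Observers refine an estimate continually as the camera moves. Zarrouati, Aldea and Rouchon [5] proved convergence of dense depth observers for convex $C^1$ scenes, given exact optical flow or depth as input. O'Brien, Trumpf, Ila and Mahony [1] proposed an observer driven directly by light-field colours. It moves each point estimate along its viewing ray, down the gradient of a photometric error. Their Theorem 3 asserts convergence, without a rate, for a convex scene with a monotonic colouring. They suggest weakening the colour assumption and passing to star-shaped scenes.

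Later, O'Brien, Ashton and Trumpf [6] obtained finite-time convergence for an implicit scene representation under milder conditions, and O'Brien's thesis [7] examined when depth can be recovered from light-field gradients. That approach builds on depth information, whereas ours uses only colour differences and allows nowhere differentiable textures.

In this paper, we keep the observer structure of [1] and make one change to its error function. Each colour difference is replaced by its running maximum along a radius of the lens. An exact formula for the derivative of the new error shows that it has no critical point off the scene, provided the scene is star-shaped about a neighbourhood of the lens and the texture is continuous and nowhere locally constant. This holds for any aperture. From it we deduce convergence from either side of the scene, recovery of the whole scene, rates and a noise bound. We know of no earlier convergence proof for a photometric gradient observer on this class of textures. Some change to [1] is needed, since we show that its theorem is false as stated.

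Section II sets out the model and Section III the observer. Section IV states the results, and Section V gives examples that mark their limits. The convergence proofs are in the Appendix.

## II. Problem Formulation

We use the model of [1], with rays labelled by the point at which they cross the focus lens.

### A. Light-Field Cameras

A camera pose $X$ determines an optical centre $\mathbf x$, a unit principal axis $\nu$, and the focus lens

$$Z=\{\mathbf x+rb_\theta:\ 0\le r\le A,\ 0\le\theta\le2\pi\}.$$

Here $A>0$ is the aperture, and $b_\theta\perp\nu$ is the body-fixed unit vector at angle $\theta$. The *depth* of a point $y$ is $(y-\mathbf x)\cdot\nu$. The *field of view* $\mathcal F$ is the open cone of points of positive depth whose ray through $\mathbf x$ lands on the lenslet array. The optics also fix a minimum working depth $\Delta_{\min}>0$. A subscript $t$ refers to the known pose $X_t$ at time $t$.

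### B. Scenes

The *environment* is a bounded, non-empty open set $\Sigma\subset\mathbb R^3$, and the *scene* is $\Omega=\partial\Sigma$. The scene is Lambertian, with a continuous *brightness map* $\beta:\Omega\to[0,1]^3$. No smoothness is assumed unless stated.

We write $d(y)=\operatorname{dist}(y,\Omega)$, $B_r(y)$ for an open ball, and $\operatorname{cl}$ for closure. The set of points with respect to which $\Sigma$ is star-shaped is its *kernel*,

$$\mathcal K=\{x\in\Sigma:\ [x,y]\subset\Sigma\text{ for all }y\in\Sigma\}.$$

The kernel is convex, because $\Sigma$ contains every triangle with two vertices in $\mathcal K$ and one in $\Sigma$.

### C. Projection Model

Let $\hat P=\mathbf x+s\eta$ have positive depth, where $\|\eta\|=1$ and $s>0$. For $\zeta\in Z$, let $Y(\zeta,\hat P)$ be the first point of $\Omega$ on the half-line from $\zeta$ through $\hat P$. The camera measures

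$$L(\zeta,\hat P)=\beta(Y(\zeta,\hat P)).$$

As in [1], these values are taken to be available for all $\zeta\in Z$ when $\hat P$ is in view. The lenslet and pixel coordinates of [1] are another labelling of the same rays.

### D. Photometric Errors

The pairwise error compares a ray through $\hat P$ with the central ray:

$$e(r,\theta)=\|L(\mathbf x+rb_\theta,\hat P)-L(\mathbf x,\hat P)\|^2 .$$

After the change of variables in the proof of [1, Lemma 9], the error function of [1] is

$$\epsilon=\int_0^{2\pi}\!\!\int_0^A e(r,\theta)\,r\,dr\,d\theta. \tag{1}$$

We use instead the *envelope error*

$$\bar\epsilon=\int_0^{2\pi}\!\!\int_0^A \bar e(r,\theta)\,r\,dr\,d\theta,\qquad \bar e(r,\theta)=\max_{0\le r'\le r}e(r',\theta). \tag{2}$$

It is computed from the same rays as (1), at the cost of one extra comparison per sample on a polar grid. The two errors are equal whenever $e$ is non-decreasing in $r$.

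## III. Observer Derivation

The scene is at rest in the reference frame, so the observer consists of an innovation term alone. Let $\partial_s$ denote the derivative in $s$ with the pose and $\eta$ fixed. Let $\mathbf B$ be the ball around the camera given in Assumption 1 below. For $\hat P=\mathbf x_t+s\eta$, put

$$v_t(\hat P)=\begin{cases}-(\partial_s\bar\epsilon)\,\eta,&\hat P\in\operatorname{cl}\mathcal F_t\setminus\operatorname{cl}\mathbf B\ \text{ and }\ \bar\epsilon>0,\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$

Lemma 9 shows that this derivative exists under our assumptions, even when $\beta$ is not differentiable. The observer is

$$\dot{\hat P}_t=k_t\,v_t(\hat P_t). \tag{4}$$

A *solution* is a locally absolutely continuous curve, together with a measurable function $k_t\in[0,1]$, satisfying (4) almost everywhere. We require $k_t=1$ when $\hat P_t\in\mathcal F_t$, and $k_t=0$ when $\hat P_t\notin\operatorname{cl}\mathcal F_t$. The freedom at the edge of the view is the usual treatment of a discontinuity [9], and it includes the on–off rule of [1]. We prove existence of solutions and do not need uniqueness.

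## IV. Theoretical Results

**Assumption 1.** The pose $X_t$ is continuous. For all $t\ge0$, a fixed open ball $\mathbf B\subset\Sigma$ centred at $0$ contains $\mathbf x_t$ and every point of $\mathcal F_t$ of depth at most $\Delta_{\min}$.

This is Assumption 1 of [1]. It implies that points of $\operatorname{cl}\mathcal F_t\setminus\operatorname{cl}\mathbf B$ have depth greater than $\Delta_{\min}$.

**Assumption 2.** The map $\beta$ is not constant on any non-empty relatively open subset of $\Omega$.

In [1], $\|\beta(y)-\beta(P)\|$ must increase strictly with $\|y-P\|$, which forces $\beta$ to be injective. Assumption 2 admits periodic, grey-scale and nowhere differentiable textures.

**Assumption 3.** There is a $\rho>0$ such that $B_\rho(\zeta)\subset\mathcal K$ for all $t\geq 0$ and all $\zeta\in Z_t$.

For convex $\Sigma$, this says only that the lens stays inside $\Sigma$ and clear of the scene. It also holds if $\Sigma$ is star-shaped with respect to $\mathbf B$ and the lens stays in a compact subset of $\mathbf B$.

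We put $\kappa=\operatorname{diam}(\Sigma)/\rho\geq 2$, and fix any $R$ with $\operatorname{cl}\Sigma\subset B_R(0)$.

**Definition 1.** The *viewing time* of a solution is $T(t)=\int_0^tk_u\,du$.

The persistence assumption of [1] implies $T(\infty)=\infty$, which is all we shall need. An integral condition of this kind also appears in [5].

**Definition 2.** The map $\beta$ *has exponent* $\alpha\in(0,1]$ if it is $\alpha$-Hölder and there is a $c>0$ such that

$$\sup_{y\in\Omega\cap B_r(P)}\|\beta(y)-\beta(P)\|\ge c\,r^\alpha\qquad(P\in\Omega,\ 0<r\le1).$$

A $C^1$ immersion of a $C^1$ scene has exponent $1$. Smaller exponents describe rough textures.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\Sigma,\beta,A,\Delta_{\min},\rho$ and $R$.

**Theorem 1.** *Let Assumptions 1–3 hold. For every $\hat P_0\in B_R(0)\setminus\operatorname{cl}\mathbf B$, equation (4) has a solution on $[0,\infty)$. Every such solution has length at most $R^2/\Delta_{\min}$, and hence a limit $P$. Moreover:*

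*(a) If $T(\infty)=\infty$, then $P\in\Omega$. More precisely, for every $\xi>0$ there is a finite $T_\xi$, the same for all these solutions, such that $T(t)\ge T_\xi$ implies $d(\hat P_t)\le\xi$ and $\|\hat P_t-P\|\le\xi$.*

*(b) Let $T(\infty)=\infty$ and let $\beta$ have exponent $\alpha$. If $\alpha=1$, then*

$$\|\hat P_t-P\|\le C\,d(\hat P_0)\exp(-cT(t)).$$

*If $\alpha<1$, then $\hat P_t=P$ as soon as $T(t)\ge C\,d(\hat P_0)^{2-2\alpha}$.*

*(c) If $\beta$ is Lipschitz, then $d(\hat P_t)\ge d(\hat P_0)\exp(-CT(t))$. In that case, for $\hat P_0\notin\Omega$, the condition $T(\infty)=\infty$ is also necessary for $P\in\Omega$.*

*(d) Let $S\subset B_R(0)\setminus\operatorname{cl}\mathbf B$ be a sphere centred at $0$. If every solution starting on $S$ has $T(\infty)=\infty$, then the set of their limits is exactly $\Omega$.*

For example, let the camera turn about a fixed optical centre and periodically bring every direction into view. Estimates then move radially, so $T(t)$ grows linearly, uniformly over all solutions. By (a) and (d), the surface estimate started at $S$ converges to $\Omega$ in Hausdorff distance.

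Next suppose that each measured colour differs from $L$ by at most $\delta$ in norm. The perturbation is otherwise arbitrary, provided that (2) remains defined. Let $\tilde\epsilon$ be (2) computed from these measurements. For a step $h>0$, replace (3) by

$$\tilde v_t(\hat P)=-\frac{\tilde\epsilon(s+h)-\tilde\epsilon(s)}{h}\,\eta \tag{5}$$

on $\operatorname{cl}\mathcal F_t\setminus\operatorname{cl}\mathbf B$, and by zero elsewhere.

**Theorem 2.** *Let Assumptions 1–3 hold and let $0<h\le1$. There are $\delta_h>0$ and $\tilde T_h<\infty$ with the following property. If $\delta\le\delta_h$, then every solution driven by (5) that starts in $B_R(0)\setminus\operatorname{cl}\mathbf B$ satisfies*

$$d(\hat P_t)\le2(1+\kappa)h\qquad\text{whenever }T(t)\ge \tilde T_h .$$

*If $\beta$ has an exponent $\alpha\in(0,1]$, one may take $\delta_h=ch$. For $0<\delta\le c$, the step $h=\delta/c$ then gives an error of at most $C\delta$.*

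Theorem 1 also yields a result for the observer of [1].

**Corollary 3.** *Let Assumptions 1 and 3 hold, let $\Omega$ be a $C^1$ surface, and let $\beta$ be a $C^1$ immersion, not necessarily injective. There is an $A_0>0$, depending only on $\Sigma,\beta,\Delta_{\min},\rho$ and $R$, such that for $A\le A_0$ all of Theorem 1 holds, with $\alpha=1$, when $\epsilon$ replaces $\bar\epsilon$ in (3).*

## V. Examples

### A. Failure of the Unmodified Observer

The proof of [1, Lemma 9] uses the claim that, on a convex scene, $Y(\zeta,\hat P)$ recedes from the true scene point as the distance error grows. However, $Y$ can travel out along a long spike and then return. This effect can survive integration over the lens.

**Proposition 4.** *There are a bounded convex environment, a brightness map, a camera trajectory and a non-empty open set of initial conditions in $\Sigma\setminus\operatorname{cl}\mathbf B$ that satisfy Assumptions 1–4 of [1], and for which the estimates of [1] stay a positive distance from $\Omega$.*

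*Proof.* Take a stationary camera with $\mathbf x=0$, $\nu=e_3$, $A=1$, $\Delta_{\min}\le1$ and a narrow field of view. Let $\mathbf B=B_2(0)$. For $w>0$, let $I_w=[0.01,0.2]\times[-w,w]$, and define the convex polytope

$$E_w=\{z(v_1,v_2,1):\ v\in I_w,\ 0\le z\le(21-100v_1)^{-1}\}.$$

Put $\Sigma=NE_w+B_{60}(0)$. Let $\beta(y)=\beta_0+\lambda y$, with $\beta_0$ and $\lambda>0$ chosen so that $\beta(\Omega)\subset[0,1]^3$. Assumptions 1–3 of [1] hold.

The ray from $\zeta$ through $se_3$ has direction $(v,1)$, where $v=-(\zeta_1,\zeta_2)/s$. As $N\to\infty$, the scaled point $Y/N$ tends to the last point of $E_w$ in that direction. This is $(v,1)/(21-100v_1)$ if $v\in I_w$. It is $0$ otherwise, in particular for the central ray. By dominated convergence,

$$\lim_{w\to0}\lim_{N\to\infty}\frac{\epsilon(s)}{2w\lambda^2N^2}=s^2\int_{0.01}^{1/s}\frac{1+v_1^2}{(21-100v_1)^2}\,dv_1\qquad(5\le s\le50).$$

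With $u=100/s$, the right side lies between $g$ and $1.04\,g$, where

$$g=\frac{5(u-1)}{u^2(21-u)}.$$

For $s=5,10,50$, the values of $g$ are $19/80$, $9/220$ and $5/76$. Since $1.04\cdot 9/220<5/76$, we can fix $w$ small and then $N$ large so that $\epsilon(10)<\min\{\epsilon(5),\epsilon(50)\}$.

The scene is $C^{1,1}$ and the rays meet it transversally, so $\epsilon$ is locally $C^{1,1}$ in the pose and the point. Hence there are $5<s_1<10<s_2<50$ with

$$\partial_s\epsilon(s_1)<0<\partial_s\epsilon(s_2),$$

and these inequalities persist for $\eta$ and $\nu$ near $e_3$. An estimate starting at $s\eta$, with $s_1<s<s_2$ and $\eta$ near $e_3$, moves radially and cannot leave this range of $s$. A ball of fixed radius about it is always in view, which is Assumption 4 of [1]. Its distance from $\Omega$ is always at least $10$. ∎

If the field of view is narrow enough, these estimates are seen only when $\nu$ is near $e_3$, so no rotation about the optical centre frees them. The example satisfies our Assumptions 1–3, and $\beta$ is an immersion. Thus observer (4) converges on it, and the aperture bound in Corollary 3 cannot be dropped.

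### B. Untextured Patches

The next result adapts the ambiguity found in [3] to our setting. Both it and Proposition 6 use the ray estimate in Proposition 7 of the Appendix.

**Proposition 5.** *Let Assumptions 1 and 3 hold and let Assumption 2 fail. Then a second scene, also satisfying Assumptions 1 and 3, produces the same measurements at all times and contains a point $Q\notin\operatorname{cl}\Sigma$.*

*Proof.* Let $\beta$ be constant near $y_0\in\Omega$. Let $G$ be the closed $\rho/2$-neighbourhood of the convex hull of all the lenses $Z_t$. Choose $Q$ slightly beyond $y_0$ on the half-line from $\mathbf x_0$ through $y_0$, and let $E=\operatorname{conv}(G\cup\{Q\})$.

Proposition 7 applies at each point of $G$, with $\rho/2$ in place of $\rho$. It shows that $E\setminus\Sigma$ lies within $2\kappa d(Q)$ of $Q$. If $Q$ is close to $y_0$, then $\beta$ is therefore constant on $E\cap\Omega$. Extend $\beta$ continuously to $E\setminus\Sigma$ by this constant.

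The environment $\Sigma'=\Sigma\cup\operatorname{int}E$ satisfies Assumption 1, and Assumption 3 with $\rho/2$. Its boundary contains $Q$. A ray from a lens either meets both scenes at the same point, or meets them at two points of $E\setminus\Sigma$. In both cases the colours agree. ∎

Consequently, any observer that uses only the measurements and poses, and leaves true scene points at rest, has the false rest point $Q$. In this sense Assumption 2 is necessary.

### C. The Noise Floor

For Lipschitz textures, the order $\delta$ in Theorem 2 cannot be improved.

**Proposition 6.** *Let Assumptions 1–3 hold and let $\beta$ be Lipschitz. For small $\delta>0$, there is a second scene satisfying these assumptions whose measured colours are within $\delta$ of those of $\Omega$, and whose points all have distance at least $c\delta$ from $\Omega$.*

*Proof.* Dilate the coloured scene about $\mathbf x_0$ by the factor $1+\lambda$. This enlarges $\Sigma$ and $\mathcal K$, so the assumptions persist. By (6), the new scene is everywhere at least $\lambda\rho$ from $\Omega$.

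Suppose a ray from $\zeta\in Z_t$ meets $\Omega$ at $y$. Its new colour is $\beta(y')$, where $y'$ is the point at which the parallel ray from $\zeta'=\mathbf x_0+(\zeta-\mathbf x_0)/(1+\lambda)$ meets $\Omega$. Applying (6) to the point $y'+\zeta-\zeta'$ of the first ray gives

$$\|y-y'\|\le(1+\kappa)\|\zeta-\zeta'\|\le C\lambda.$$

Take $\lambda$ to be a small multiple of $\delta$. ∎

The same noisy data can come from either scene, so every estimate is at least $c\delta/2$ from one of two scenes consistent with the data.

## VI. Conclusion

A running maximum removes the spurious critical points of the plenoptic photometric error on star-shaped scenes with continuous, nowhere constant texture. The resulting observer converges for every estimate that is viewed for an infinite total time, with rates and noise bounds governed by the texture. The analysis keeps the continuous camera model and the camera ball of [1]. It does not cover occlusion or pixel sampling, and we report no experiments.

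## Appendix: Proof of Convergence

Assumptions 1 and 3 are in force throughout.

### A. Cone Geometry

We begin with the classical cone property of a set that is star-shaped with respect to a ball.

**Proposition 7.** *Let $B_\rho(\zeta)\subset\mathcal K$. Each half-line from $\zeta$ meets $\Omega$ in exactly one point $y$, which depends continuously on such half-lines. The points before $y$ lie in $\Sigma$, and those after it lie outside $\operatorname{cl}\Sigma$. For $z=\zeta+\lambda(y-\zeta)$ with $\lambda\ge0$,*

$$d(z)\ge|\lambda-1|\rho\ge\|z-y\|/\kappa. \tag{6}$$

*Proof.* The half-line meets $\Omega$ because $\Sigma$ is bounded. Let $y$ be any point of intersection.

If $\lambda<1$, then $(1-\lambda)B_\rho(\zeta)+\lambda y'\subset\Sigma$ for all $y'\in\Sigma$. Letting $y'\to y$ gives $B_{(1-\lambda)\rho}(z)\subset\Sigma$.

If $\lambda>1$, suppose that $z'=z+(\lambda-1)u\in\Sigma$ for some $\|u\|<\rho$. Then $y=\lambda^{-1}z'+(1-\lambda^{-1})(\zeta-u)$ lies in $\Sigma$, which is false. So $B_{(\lambda-1)\rho}(z)$ misses $\Sigma$, and hence misses $\operatorname{cl}\Sigma$.

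This proves uniqueness and the statement about the two sides. Since $\|y-\zeta\|\le\kappa\rho$, it also proves (6). Continuity follows from uniqueness and the compactness of $\Omega$. ∎

Call a locally absolutely continuous curve *approaching* on an interval if it avoids $\Omega$ there and satisfies $\dot{\hat P}_t=a_t(\hat P_t-\mathbf x_t)$, where:

- $a_t\ge0$ if the curve lies in $\Sigma$, and $a_t\le0$ if it lies outside $\operatorname{cl}\Sigma$;
- $a_t=0$ unless $\hat P_t\in\operatorname{cl}\mathcal F_t\setminus\operatorname{cl}\mathbf B$.

The coefficient is locally integrable, since $|a_t|\le\|\dot{\hat P}_t\|/\Delta_{\min}$.

**Proposition 8.** *Along an approaching curve, $\|\hat P_t\|$ is non-decreasing inside $\Sigma$ and non-increasing outside. Moreover,*

$$\Big|\frac{d}{dt}\|\hat P_t\|^2\Big|\ge\Delta_{\min}\|\dot{\hat P}_t\|\quad\text{a.e.}, \tag{7}$$

$$\|\hat P_\tau-\hat P_t\|\le\kappa\,d(\hat P_t)\quad\text{for }\tau\ge t. \tag{8}$$

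*Proof.* We have

$$\frac d{dt}\|\hat P_t\|^2=a_t\big(\|\hat P_t\|^2-\|\mathbf x_t\|^2+\|\hat P_t-\mathbf x_t\|^2\big).$$

If $a_t\ne0$, then $\|\hat P_t\|>\|\mathbf x_t\|$ and $\|\hat P_t-\mathbf x_t\|\ge\Delta_{\min}$. This gives monotonicity and (7).

For (8), we may assume that $a$ is not almost everywhere zero on $[t,\tau]$. Put $\lambda_u=\exp\int_t^ua$. Integrating $\frac d{du}(\hat P_u/\lambda_u)=-a_u\mathbf x_u/\lambda_u$ gives

$$\hat P_\tau=\bar{\mathbf x}+\lambda_\tau(\hat P_t-\bar{\mathbf x}),\qquad \bar{\mathbf x}=\frac{\int_t^\tau(a_u/\lambda_u)\,\mathbf x_u\,du}{\int_t^\tau(a_u/\lambda_u)\,du}.$$

Since $a$ has one sign, $\bar{\mathbf x}$ is an average of optical centres. It therefore lies in the closed convex set $\{\zeta:B_\rho(\zeta)\subset\mathcal K\}$.

Let $y$ be the scene point on the half-line from $\bar{\mathbf x}$ through $\hat P_t$. We have $\lambda_\tau\ge1$ inside $\Sigma$ and $0<\lambda_\tau\le1$ outside, and the curve does not change sides. Hence $\hat P_\tau\in[\hat P_t,y]$, and (6) gives (8). ∎

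### B. Error Function

A *configuration* is a pose with $B_\rho(\zeta)\subset\mathcal K$ for all $\zeta\in Z$, together with a point $\hat P$ of depth at least $\Delta_{\min}$. The configurations with $\|\hat P\|\le R$ form a compact set $\mathcal C_R$. On it, $\Delta_{\min}\le s\le2R$ and $d(\hat P)\le2R$.

For a given configuration, write $d=d(\hat P)$ and

$$Y(\zeta)=Y(\zeta,\hat P)=\zeta+\mu(\zeta)(\hat P-\zeta).$$

By Proposition 7, $\mu$ is positive and continuous. On the whole lens, $\mu>1$ if $\hat P\in\Sigma$, and $\mu<1$ if $\hat P\notin\operatorname{cl}\Sigma$. If $\hat P\in\Omega$, then $\mu\equiv1$ and $\bar\epsilon=0$.

The next lemma is the key step. Within an epipolar plane, in the sense of [8], a change of $s$ only reparametrises the sequence of colours along a radius. A running maximum commutes with this reparametrisation.

**Lemma 9.** *At every configuration with $\hat P\notin\Omega$,*

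$$\partial_s\bar\epsilon=-\frac1s\int_0^{2\pi}\!\!\int_0^A\frac{\mu}{\mu-1}\,r^2\;\bar e(dr,\theta)\,d\theta. \tag{9}$$

*Here $\mu=\mu(\mathbf x+rb_\theta)$, and $\bar e(dr,\theta)$ is the non-negative Stieltjes measure of $r\mapsto\bar e(r,\theta)$. The derivative is continuous on the set of these configurations.*

*Proof.* Extend $Y,\mu,e$ and $\bar e$ to radii $r\le A'=A+\rho/2$. Proposition 7, with $\rho/4$ in place of $\rho$, applies at all radii up to $A+3\rho/4$. By compactness, $|\mu-1|$ is bounded away from zero. For $s'$ near $s$, define

$$\varphi(r)=r\,\frac{s'(\mu-1)}{\mu s-s'},\qquad\mu'=\frac{\mu s}{s'}.$$

As $s'\to s$, we have $\varphi(r)\to r$ uniformly in $r$ and $\theta$. We may therefore assume that $0\le\varphi\le A+3\rho/4$ and $\varphi(A')>A$. Direct substitution gives

$$Y(\mathbf x+rb_\theta)-\mathbf x=(1-\mu)r\,b_\theta+\mu s\,\eta=(1-\mu')\varphi(r)\,b_\theta+\mu's'\eta .$$

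So this scene point also lies on the half-line from $\mathbf x+\varphi(r)b_\theta$ through $\mathbf x+s'\eta$. By uniqueness,

$$Y(\mathbf x+\varphi(r)b_\theta,\ \mathbf x+s'\eta)=Y(\mathbf x+rb_\theta,\ \mathbf x+s\eta). \tag{10}$$

Fix $\theta$. By (10), the value $\varphi(r)$ determines the scene point. Its coordinates in the basis $(b_\theta,\eta)$ determine $\mu$ and then $r$, because $\mu\ne1$. Thus $\varphi$ is injective. It is also continuous and non-negative with $\varphi(0)=0$, so it is increasing.

It follows from (10) that $\bar e_{s'}(\varphi(r),\theta)=\bar e_s(r,\theta)$, where the subscript shows the distance estimate. Integration by parts and a change of variable now give

$$\int_0^A\bar e_{s'}(r,\theta)\,r\,dr=\frac12\int_0^{A'}\big(A^2-\varphi(r)^2\big)_+\;\bar e_s(dr,\theta).$$

The measure on the right does not depend on $s'$. It has mass at most $3$, and it has no atoms because $\bar e_s$ is continuous. The integrand is Lipschitz in $s'$, uniformly in $r$ and $\theta$. It is differentiable at $s'=s$ unless $r=A$, and

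$$\partial_{s'}\varphi(r)\big|_{s'=s}=\frac{r\mu}{s(\mu-1)}.$$

Integrating over $\theta$ and applying dominated convergence proves (9).

Finally, let configurations converge to one with $\hat P\notin\Omega$. Then $\mu/(\mu-1)$ and $\bar e$ converge uniformly, so the Stieltjes measures converge weakly for each $\theta$. Hence the right side of (9) converges. ∎

We next compare the size of the patch $Y(Z)$ with $d$.

**Lemma 10.** *Put $C_0=\kappa(1+\kappa)/\Delta_{\min}$. For configurations in $\mathcal C_R$ with $d>0$,*

$$\|Y(\zeta)-Y(\zeta')\|\le C_0\,d\,\|\zeta-\zeta'\|\qquad(\zeta,\zeta'\in Z), \tag{11}$$

$$Y(Z)\supset\Omega\cap B_{cd}(Y(\mathbf x)). \tag{12}$$

*Proof.* By (6),

$$|\mu(\zeta)-1|=\frac{\|Y(\zeta)-\hat P\|}{\|\hat P-\zeta\|}\le\frac{\kappa d}{\Delta_{\min}}.$$

The point $z=\zeta'+\mu(\zeta)(\hat P-\zeta')$ lies on the ray from $\zeta'$, and $\|z-Y(\zeta)\|=|\mu(\zeta)-1|\,\|\zeta-\zeta'\|$. By (6) again, $\|z-Y(\zeta')\|\le\kappa\|z-Y(\zeta)\|$. The triangle inequality gives (11).

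For (12), write $Y(\mathbf x)=\hat P+l\eta$, where $|l|\ge d$. Any $y\in\Omega\cap B_{cd}(Y(\mathbf x))$ has the form $\hat P+l\eta'$ with $\|\eta'-\eta\|\le c$. The line through $y$ and $\hat P$ meets the plane of the lens at

$$\zeta=\hat P-s\,\frac{\eta\cdot\nu}{\eta'\cdot\nu}\,\eta' .$$

Since $\eta\cdot\nu\ge\Delta_{\min}/(2R)$, a uniformly small $c$ ensures that $\|\zeta-\mathbf x\|\le A$. The depth of $y$ is at least $\rho\Delta_{\min}/(2R)-2Rc$, which is positive for small $c$. So $y$ lies on the half-line from $\zeta$ through $\hat P$, and $y=Y(\zeta)$. ∎

From here on, Assumption 2 is also in force.

**Lemma 11.** *At configurations with $\hat P\notin\Omega$, we have $\bar\epsilon>0$. The derivative $\partial_s\bar\epsilon$ is negative in $\Sigma$ and positive outside $\operatorname{cl}\Sigma$. On $\mathcal C_R$, for $d>0$:*

*(i) For each $\xi>0$, the quantity $|\partial_s\bar\epsilon|$ is bounded on $\{d\ge\xi\}$ and has a lower bound $\sigma(\xi)>0$ there.*

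*(ii) If $\beta$ is $\alpha$-Hölder, then $\bar e\le Cd^{2\alpha}$ and $|\partial_s\bar\epsilon|\le Cd^{2\alpha-1}$.*

*(iii) If $\beta$ has exponent $\alpha$, then $|\partial_s\bar\epsilon|\ge cd^{2\alpha-1}$.*

*Proof.* Identify $Z$ with a fixed disc. For a continuous map $f:Z\to\mathbb R^3$ that vanishes at the centre, let $m_f$ be the radial running maximum of $\|f\|^2$. Set

$$J(f)=\int_0^{2\pi}\!\!\int_0^Ar^2\,m_f(dr,\theta)\,d\theta=\int_0^{2\pi}\Big(A^2m_f(A,\theta)-2\int_0^Am_f(r,\theta)\,r\,dr\Big)d\theta .$$

The functional $J$ is homogeneous of degree two. The second expression shows that it is continuous in the supremum norm. If $f\not\equiv0$, then $m_f(dr,\theta)$ has positive mass in $(0,A]$ for an open set of angles, so $J(f)>0$.

Take $f=\beta\circ Y-\beta(Y(\mathbf x))$. By (12) and Assumption 2, $f\not\equiv0$. Hence $\bar\epsilon>0$ and $J(f)>0$. By (6),

$$\frac{\rho}{\kappa d}\le\frac{\mu}{|\mu-1|}=\frac{\|Y(\zeta)-\zeta\|}{\|Y(\zeta)-\hat P\|}\le\frac{\kappa\rho}{d}.$$

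Since $\mu-1$ has one sign on the lens, (9) gives the stated signs and the bounds

$$c\,J(f)/d\le|\partial_s\bar\epsilon|\le C\,J(f)/d. \tag{13}$$

As $R$ may be enlarged, the positivity and sign statements hold for all configurations off the scene. Part (i) follows from continuity and compactness. Part (ii) follows from (11) and (13).

For (iii), consider the maps $f/d^\alpha$. They vanish at the centre, and by (11) they have a common Hölder bound. By (12) and Definition 2, their supremum norms have a common positive lower bound. By the Arzelà–Ascoli theorem, they lie in a compact set that does not contain $0$. The minimum of $J$ on that set is positive, so $J(f)\ge cd^{2\alpha}$. Now apply (13). ∎

### C. Point Trajectories

**Proposition 12.** *Let a solution of (4) start in $B_R(0)\setminus\operatorname{cl}\mathbf B$, and let $t_*\le\infty$ be the first time it meets $\Omega$. Before $t_*$, it is approaching and remains in $B_R(0)\setminus\operatorname{cl}\mathbf B$. From $t_*$ on, it is constant. Its length is at most $R^2/\Delta_{\min}$, and (8) holds for all $\tau\ge t\geq 0$.*

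*Proof.* By Lemma 11, the solution is approaching on every interval on which it avoids $\Omega$. Inside $\Sigma$, its norm is less than $R$ and does not decrease. Outside $\operatorname{cl}\Sigma$, it avoids $\operatorname{cl}\mathbf B$ and its norm does not increase. This proves the first claim, and (7) bounds the length before $t_*$.

Suppose that $\hat P_\tau\notin\Omega$ for some $\tau>t_*$, and let $t_1<\tau$ be the last earlier time on $\Omega$. Apply (8) on $(t_1,\tau]$ and let $t\downarrow t_1$. This gives $\hat P_\tau=\hat P_{t_1}\in\Omega$, a contradiction. So the solution remains on $\Omega$, where $v_t=0$. Inequality (8) extends to all times by continuity. ∎

To construct solutions, we approximate the vector field. The set

$$O=\{(t,y):\ t\ge0,\ y\in\mathcal F_t\setminus(\Omega\cup\operatorname{cl}\mathbf B)\}$$

is open in $[0,\infty)\times\mathbb R^3$. On it, $v_t(y)=a(t,y)(y-\mathbf x_t)$, where $a$ is continuous and nowhere zero.

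Choose Lipschitz cut-off functions $\chi_n$ with values in $[0,1]$ and compact support in $O$, such that on each compact subset of $O$ we have $\chi_n=1$ for large $n$. Choose smooth functions $a_n$ with $|a_n/a-1|\le1/(n+1)$ on the support of $\chi_n$. The field $\chi_na_n\,(y-\mathbf x_t)$ has a continuous global flow $\Phi^n_t$ that fixes $\Omega\cup\operatorname{cl}\mathbf B$ pointwise. Its trajectories off $\Omega$ are approaching, so all its trajectories satisfy (8).

**Proposition 13.** *If $y_n\to y_0\in B_R(0)\setminus\operatorname{cl}\mathbf B$, then a subsequence of the curves $\hat P^n_t=\Phi^n_t(y_n)$ converges locally uniformly on $[0,\infty)$ to a solution of (4).*

*Proof.* For large $n$, the curves stay in $B_R(0)$ by Proposition 8. Fix $\xi>0$. While $d(\hat P^n_t)\ge\xi$, their speeds have a common bound $M_\xi$ by Lemma 11(i). After the first time at which $d(\hat P^n_t)\le\xi$, the curve stays within $\kappa\xi$ of its position at that time. Hence

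$$\|\hat P^n_\tau-\hat P^n_t\|\le M_\xi|\tau-t|+2\kappa\xi.$$

The curves are therefore equicontinuous. Pass to a subsequence along which they converge locally uniformly to a curve $\hat P$, and $\chi_n(t,\hat P^n_t)$ converges weak-$*$ in $L^\infty$ to some $k_t\in[0,1]$.

The limit satisfies (8), so it is constant from the first time $t_*$ at which it meets $\Omega$. Before $t_*$ it avoids $\operatorname{cl}\mathbf B$, because it either lies outside $\operatorname{cl}\Sigma$ or has non-decreasing norm.

Fix $t<t_*$. For large $n$, the value $\chi_n(t,\hat P^n_t)$ is $1$ if $\hat P_t\in\mathcal F_t$, and $0$ if $\hat P_t\notin\operatorname{cl}\mathcal F_t$. Thus $k$ has the required values, after a change on a null set. By the continuity in Lemma 9,

$$\dot{\hat P}{}^n_t-\chi_n(t,\hat P^n_t)\,v_t(\hat P_t)\longrightarrow0$$

pointwise and boundedly on compact subintervals of $[0,t_*)$. Passing to the limit in the integrated equation gives (4) on $[0,t_*)$.

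By (7), the curve has finite length, so it is absolutely continuous up to $t_*$ when $t_*$ is finite. For $t\ge t_*$, let $k_t$ be the indicator of $\hat P_t\in\mathcal F_t$. ∎

### D. Limit Points Lie on the Scene and Cover It

*Proof of Theorem 1.* Proposition 13, with $y_n=\hat P_0$, gives existence. Proposition 12 gives the length bound and the limit $P$.

(a) Put $\xi'=\xi/(2\kappa)$. While $d(\hat P_t)\ge\xi'$, the speed is at least $k_t\sigma(\xi')$. If

$$T(t)>\frac{R^2}{\Delta_{\min}\,\sigma(\xi')},$$

the length bound forces $d(\hat P_{t'})<\xi'$ for some $t'\le t$. By (8), both $\hat P_t$ and $P$ lie within $\kappa\xi'$ of $\hat P_{t'}$. Therefore $\|\hat P_t-P\|\le\xi$ and $d(\hat P_t)\le(1+\kappa)\xi'\le\xi$. If $T(\infty)=\infty$, this applies to every $\xi$, so $P\in\Omega$.

(b) Put $V_t=\big|\,\|P\|^2-\|\hat P_t\|^2\big|$. Since $P\in\Omega$, inequalities (7) and (8) give

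$$\Delta_{\min}\,d(\hat P_t)\le\Delta_{\min}\|\hat P_t-P\|\le V_t\le2R\kappa\,d(\hat P_t). \tag{14}$$

Before $t_*$, inequality (7), Lemma 11(iii) and (14) yield

$$\dot V_t\le-c\,k_t\,V_t^{2\alpha-1}.$$

For $\alpha=1$, this gives $V_t\le V_0\exp(-cT(t))$. For $\alpha<1$, it gives $V_t^{2-2\alpha}\le V_0^{2-2\alpha}-(2-2\alpha)cT(t)$ as long as $V_t>0$. Both claims now follow from (14).

(c) The function $d$ is $1$-Lipschitz. Lemma 11(ii) therefore gives $\frac d{dt}d(\hat P_t)\ge-Ck_t\,d(\hat P_t)$ almost everywhere. Integrating proves the claim.

(d) By (a), every limit lies on $\Omega$. Conversely, fix $y\in\Omega$, and let $H$ be the half-line from $\mathbf x_0$ through $y$.

The maps $\Phi^n_t|_S$, for $0\le t\le n$, form a homotopy in $\mathbb R^3\setminus\{\mathbf x_0\}$ starting at the inclusion of $S$. Hence $\Phi^n_n|_S$ has degree one about $\mathbf x_0$, and its image meets $H$. Choose $y_n\in S$ with $\Phi^n_n(y_n)\in H$. By (8),

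$$\operatorname{dist}(\Phi^n_t(y_n),H)\le\kappa\,d(\Phi^n_t(y_n))\qquad(t\le n).$$

By compactness of $S$ and Proposition 13, some solution starting on $S$ satisfies $\operatorname{dist}(\hat P_t,H)\le\kappa\,d(\hat P_t)$ for all $t$. Its limit lies on $\Omega$ by (a), and hence in $\Omega\cap H=\{y\}$. ∎

### E. Noisy Measurements

*Proof of Theorem 2.* We use Lemma 11 on $\mathcal C_{R+4}$. Consider a configuration with $\|\hat P\|\le R+3$ and $d\ge2h$. The segment $[\hat P,\hat P+h\eta]$ lies on one side of $\Omega$, at distances between $d/2$ and $3d/2$ from it. The noiseless difference

$$D=\bar\epsilon(s+h)-\bar\epsilon(s)$$

therefore has the sign of $\partial_s\bar\epsilon$, and $|D|\ge h\sigma(h)$.

Noise changes $\sqrt e$ by at most $2\delta$, and so changes $\sqrt{\bar e}$ by at most $2\delta$. At each end of the segment,

$$|\tilde\epsilon-\bar\epsilon|\le4\pi A^2\delta\,\big(\sup\sqrt{\bar e}+\delta\big). \tag{15}$$

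Since $\bar e\le3$, we can choose $\delta_h$ so that the right side is at most $|D|/4$ for all these configurations.

Suppose that $\beta$ has exponent $\alpha$. Then $|D|\ge chd^{2\alpha-1}$. If $\delta\le c'h$ with $c'\le1$, then Lemma 11(ii) bounds the right side of (15) by $Cc'h(d^\alpha+d)$. This is at most $Cc'hd^{2\alpha-1}$, because $d$ is bounded and $\alpha\le1$. So $\delta_h=c'h$ suffices, for a small $c'$ independent of $h$.

In either case, the noisy difference has the sign of $D$ and at least half its size. On any interval where $d(\hat P_t)\ge2h$ and $\|\hat P_t\|\le R+3$, the solution is therefore approaching, with speed at least $k_t\sigma(h)/2$. In particular, its norm cannot increase in the shell $R+2\le\|y\|\le R+3$, so the norm never exceeds $R+2$.

Until the solution first reaches $\{d\le2h\}$, it avoids $\operatorname{cl}\mathbf B$ and has length at most $R^2/\Delta_{\min}$, by Proposition 8. It has thus reached this set once its viewing time is

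$$\tilde T_h=1+\frac{2R^2}{\Delta_{\min}\,\sigma(h)}.$$

Any later excursion into $\{d>2h\}$ starts at a point with $d=2h$. By (8), it stays within $2\kappa h$ of that point. Hence $d(\hat P_t)\le2(1+\kappa)h$ from then on. ∎

### F. The Unmodified Error

*Proof of Corollary 3.* A $C^1$ immersion of a compact $C^1$ surface is Lipschitz, and uniformly bi-Lipschitz on small balls. So $\beta$ has exponent $1$ and satisfies Assumption 2. It remains to show that, for small $A$, the error $e$ is non-decreasing in $r$ throughout $\mathcal C_R$. Then $\epsilon=\bar\epsilon$ there, and the two vector fields agree on $B_R(0)$. We may assume $\hat P\notin\Omega$.

Let $\Pi$ be the plane through $\mathbf x$ spanned by $b_\theta$ and $\eta$, and let $m$ be its unit normal. Let $n(y)$ be the outward unit normal of $\Omega$ at $y\in\Pi\cap\Omega$. Letting $z\to y$ in (6), along the half-line from $\mathbf x$, shows that

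$$|n(y)\cdot(y-\mathbf x)|\ge\|y-\mathbf x\|/\kappa.$$

Hence $\|n\times m\|\ge1/\kappa$. So $\Pi\cap\Omega$ is a $C^1$ curve, and its unit tangent $(n\times m)/\|n\times m\|$ has a modulus of continuity independent of $\Pi$.

Let $\gamma(l)$ be the colour at arc length $l$ from $Y(\mathbf x)$ along this curve, in either direction. The derivative $\gamma'$ is bounded away from zero and uniformly continuous, with bounds independent of the configuration and of $\theta$. There is thus a uniform $l_0>0$ such that $\gamma'(l)\cdot\gamma'(l')>0$ for all $l,l'\in[0,l_0]$. Consequently,

$$\frac d{dl}\|\gamma(l)-\gamma(0)\|^2=2\int_0^l\gamma'(l)\cdot\gamma'(l')\,dl'\ge0\qquad(0\le l\le l_0).$$

The path $r\mapsto Y(\mathbf x+rb_\theta)$ lies in $\Pi\cap\Omega$. It is injective, as shown in the proof of Lemma 9, so it moves monotonically along the curve. By (11), its length is at most $2RC_0A$. Taking $A_0=l_0/(2RC_0)$ completes the proof. ∎
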